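# A V/S test of long-range dependence in random fields with a maximal set of alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lavancier (2008, [10]) proved that the V/S test for random fields is consistent when long memory inflates the partial sums by a power of the sample size. We correct the statistic so that, with the same null hypothesis and critical values, it also detects spectral poles at unknown frequencies, even logarithmic ones. No test can do more on Gaussian fields whose spectrum does not vanish at the origin: for a suitable bandwidth, ours is consistent wherever a given competitor has non-trivial power. We also compute the limiting null law in every dimension, which was left open in [10]. Finally, we show that the cumulant assumption of [10] is superfluous for the original statistic, but cannot be dropped if poles at unknown frequencies are to be detected.

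## 1. Introduction

Let $X=(X_k)_{k\in\mathbb Z^d}$ be a strictly stationary real random field with mean $\mu$ and finite positive variance. Its covariance function is $r(j)=\int e^{ij\cdot x}F(dx)$, where $F$ is the spectral measure on the torus $[-\pi,\pi)^d$. Long memory commonly means that $\sum_j|r(j)|=\infty$. Adding an independent random constant to the field adds a constant to $r$, yet it cannot be told from a change of mean. We therefore use the following definition.

**Definition 1.** The field $X$ has long memory if $\sum_{j\in\mathbb Z^d}|r(j)-c|=\infty$ for every real $c$.

If $r-c$ is summable, then $c=F(\{0\})$. So this is the usual notion for ergodic fields and for fields with a spectral density.

For $d=1$, classical tests for long memory are the modified R/S test of Lo (1991, [11]) and the V/S test of Giraitis et al. (2003, [7]). Ben Hariz (2026, [1]) recently treated the former for functions of Gaussian sequences with finite variance. Harris et al. (2008, [8]) built a test on the empirical covariances at large lags. Hidalgo (2007, [9]) tested linear time series for a strong cycle of unknown frequency.

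Lavancier (2008, [10], Proposition 1) extended the V/S test to every $d$. His result has three limitations, all of which he points out. The alternative only covers memory that is visible in the partial sums, so that singularities away from the origin may be missed. Two technical moment assumptions are imposed. And the limiting null law is not identified for $d>1$.

We address all three. We add to the statistic a term that vanishes under the null hypothesis, following the power enhancement principle of Fan et al. (2015, [6]). As in [8], this term uses only large lags. It measures how far the empirical variogram is from being flat. We then prove that the resulting set of alternatives is maximal in the Gaussian case. The compactness argument is in the spirit of Dembo and Peres (1994, [5]) and of Nobel (2006, [14]), who studied the testing of polynomial decay rates for covariance-based mixing conditions.

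Section 2 sets out the hypotheses and Section 3 proves the main theorem. Section 4 gives the exact limiting law, discusses the bandwidth and treats examples.

## 2. Test hypotheses

Put $A_n=\{1,\dots,n\}^d$ and $B_m=\{-m,\dots,m\}^d$. For $t\in[0,1]^d$, let $A_n(t)=\prod_i\{1,\dots,\lfloor(n-1)t_i\rfloor+1\}$. Write $S(R)=\sum_{k\in R}(X_k-\mu)$. For $y$ in the Skorokhod space $\mathcal D([0,1]^d)$, set $y^\circ(t)=y(t)-t_1\cdots t_d\,y(1,\dots,1)$ and
$$\Phi(y)=\int_{[0,1]^d}y^\circ(t)^2dt-\Big(\int_{[0,1]^d}y^\circ(t)\,dt\Big)^2 .$$
The null hypothesis is that of [10].

**H0: Short memory hypothesis.** The following three conditions hold.

**SM1** $\ \sum_j|r(j)|<\infty$ and $\sigma^2:=\sum_jr(j)>0$.

**SM2** $\ S(A_n(\cdot))/(\sigma n^{d/2})$ converges in law in $\mathcal D([0,1]^d)$ to the Brownian sheet $B$.

**SM3** $\ EX_0^4<\infty$ and $\sup_i\sum_{j,k}|c_4(i,j,k)|<\infty$, where $c_4(i,j,k)$ is the joint cumulant of $X_0,X_i,X_j,X_k$.

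The alternative **H1** of [10] requires both of the next two conditions.

**LM1** For some $\gamma>d/2$ and some slowly varying $L$, $S(A_n(\cdot))/(n^\gamma L(n))$ converges in law in $\mathcal D([0,1]^d)$ to a non-degenerate field $Y$.

**LM2** $\ \operatorname{Var}S(A_n)=O(n^{2\gamma}L^2(n))$.

By non-degenerate we mean that $\Phi(Y)>0$ almost surely, which is the property used in [10].

To enlarge the alternative, fix positive integers $p_n<m_n$ such that
$$p_n\to\infty,\qquad \log p_n=o(\log n),\qquad m_n=o(\sqrt n),\tag{2.1}$$
and define
$$\Lambda(p,m)=\min_{c\in\mathbb R}\sum_{j\in B_m\setminus B_p}|r(j)-c| .$$
The minimum is attained at a median, so at some $c$ with $|c|\le r(0)$. It is non-increasing in $p$ and non-decreasing in $m$. Passing to a convergent subsequence of medians and using Fatou's lemma, we see that for every fixed $p$,
$$X\text{ has long memory}\iff\lim_{m\to\infty}\Lambda(p,m)=\infty .\tag{2.2}$$

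**H1\*: Long memory hypothesis.** The field satisfies **LM1** *or* the following condition.

**LM3** $\ \Lambda(p_n,m_n)\to\infty$, and $X$ is of one of two types:

(a) the $X_k$ belong to the sum of the Wiener chaoses of order at most $\kappa$ of a Gaussian family, for some $\kappa<\infty$ (for instance, $X$ is Gaussian);

(b) $X_k=\mu+\sum_la_{k-l}\varepsilon_l$, where $a\in\ell^2(\mathbb Z^d)$ and the $\varepsilon_l$ are i.i.d. with mean $0$, variance $1$ and a finite fourth moment.

*Remark* 1. **H1\*** contains **H1**, and **LM2** no longer appears. Condition **LM3** requires no limit theorem, no regular variation and no knowledge of the singularities. By (2.2), its first part is the definition of long memory together with a rate of divergence. That rate can be made arbitrarily slow through the choice of $p_n$. Ergodic fields of other types are treated in Section 4.2.

## 3. The testing procedure

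### 3.1. Test statistic

Let $\overline X_n$ be the sample mean on $A_n$. For $j\in A_n$, let $S^*_{n,j}$ be the sum of the $X_k-\overline X_n$ over $1\le k_i\le j_i$, $i=1,\dots,d$. Let $\overline{S_n^*}$ be the average of the $S^*_{n,j}$. With $R_j=\{k\in A_n:k+j\in A_n\}$ and $\omega_{q,j}=\prod_i(1-|j_i|/q)_+$, define
$$\hat r(j)=n^{-d}\sum_{k\in R_j}(X_k-\overline X_n)(X_{k+j}-\overline X_n),\qquad \hat s_{n,q}^2=\sum_j\omega_{q,j}\hat r(j).$$
The V/S statistic is
$$M_n(q)=\frac{V_n}{\hat s^2_{n,q}},\qquad V_n=n^{-2d}\sum_{j\in A_n}\big(S^*_{n,j}-\overline{S^*_n}\big)^2 .$$

The formula for $\hat r(j)$ printed in [10] has $(|j_1|,\dots,|j_d|)$ in place of $j$. The signs must be kept. For $X_k=\varepsilon_k+\varepsilon_{k+(1,-1)}$ one has $\sigma^2=4$, whereas the version without signs estimates $2$.

We now introduce the empirical semivariogram and its deviation from a constant:
$$\hat v(j)=\frac1{2|R_j|}\sum_{k\in R_j}(X_{k+j}-X_k)^2,\qquad \hat\Lambda_n=\min_{c\in\mathbb R}\sum_{j\in B_{m_n}\setminus B_{p_n}}|\hat v(j)-c| .$$
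Note that $E\hat v(j)=r(0)-r(j)$. Our statistic is
$$M_n^*=\max\{M_n(q_n),M_n(p_n)\}+\frac{\hat\Lambda_n}{\hat r(0)} .\tag{3.1}$$
The denominators vanish only for a constant sample, in which case the statistics are set to $0$.

### 3.2. Consistency of the test

Let $U_d=\Phi(B)$. Let $\mathcal G$ be the class of stationary Gaussian fields whose spectral measure dominates a positive multiple of Lebesgue measure on some neighbourhood of $0$. This is the counterpart of the condition $\sigma^2>0$.

A test is a sequence of measurable functions $\varphi_n$ of $(X_k)_{k\in A_n}$ with values in $[0,1]$. It has level $\alpha\in(0,1)$ on a class of fields if $\limsup E\varphi_n\le\alpha$ for each field of the class.

**Theorem 1.** *Assume (2.1), $q_n\to\infty$ and $q_n/n\to0$.*

*(i) Under* **SM1** *and* **SM2** *alone, $M_n(q_n)\xrightarrow{\mathcal L}U_d$. Under* **H0**, *$M_n^*-M_n(q_n)\xrightarrow{P}0$, so that $M_n^*\xrightarrow{\mathcal L}U_d$.*

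*(ii) Under* **H1\***, *$M_n^*\xrightarrow{P}\infty$.*

*(iii) Fix $(m_n)$, and let $(\varphi_n)$ be any test of level $\alpha$ on the Gaussian fields satisfying* **H0**. *There is a sequence $p_n^\circ\to\infty$ with the following property. If $p_n\le p_n^\circ$ for large $n$, then every field of $\mathcal G$ for which $\liminf E\varphi_n>\alpha$ satisfies* **LM3**, *and hence $M_n^*\xrightarrow{P}\infty$.*

One rejects **H0** when $M_n^*$ exceeds the $(1-\alpha)$-quantile of $U_d$, whose law is given in Theorem 2 below. The size tends to $\alpha$ by (i), and the power tends to $1$ on **H1\*** by (ii). In (iii), a single bandwidth sequence serves for all the fields of $\mathcal G$ that the competitor detects.

*Remark* 2. As in [10], these statements concern each fixed field as $n\to\infty$. The added term may vanish slowly under **H0**, and we make no claim about the size in small samples.

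*Proof.* Suppose that $y_n=S(A_n(\cdot))/b_n$ converges in law to $Y$ in $\mathcal D([0,1]^d)$. If $j_i=\lfloor(n-1)t_i\rfloor+1$, then $|j_i/n-t_i|\le1/n$, so $S^*_{n,j}/b_n=y_n^\circ(t)+O(\|y_n\|_\infty/n)$. As in [10], the continuity of $\Phi$ gives
$$n^db_n^{-2}V_n=\Phi(y_n)+O(\|y_n\|_\infty^2/n)\xrightarrow{\mathcal L}\Phi(Y).\tag{3.2}$$
The other terms of (3.1) are handled by the next lemma, proved at the end of this section.

**Lemma 1.**

*(a) Under* **SM1** *and* **SM2**, *$\hat s^2_{n,q}\xrightarrow{P}\sigma^2$ whenever $q\to\infty$ and $q/n\to0$.*

*(b) Under* **SM1** *and* **SM3**, *$\hat\Lambda_n\xrightarrow{P}0$ and $\hat r(0)\xrightarrow{P}r(0)$.*

*(c) Under* **LM3**, *$\hat\Lambda_n\xrightarrow{P}\infty$.*

*Part (i).* Use (3.2) with $b_n=\sigma n^{d/2}$, Lemma 1(a) with $q=q_n$ and with $q=p_n$, and Lemma 1(b).

*Part (ii).* We always have $E\hat r(0)\le r(0)$, so $\hat r(0)=O_P(1)$. Under **LM3**, the claim then follows from Lemma 1(c). Next, $|\hat r(j)|\le\hat r(0)$ and $\sum_j\omega_{p,j}=p^d$, so $\hat s^2_{n,p}\le p^d\hat r(0)$. Under **LM1** we get
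$$M_n(p_n)\ge\frac{n^{2\gamma-d}L^2(n)}{p_n^d\,\hat r(0)}\cdot\frac{n^dV_n}{n^{2\gamma}L^2(n)} .$$
The first factor tends to infinity in probability by (2.1). The second converges in law to $\Phi(Y)>0$ by (3.2).

*Part (iii).* Identify a Gaussian field with the pair $(\mu,F)$, where $F$ is a symmetric measure on the torus, and use the weak topology for $F$. For $l\ge1$, the conditions
$$|\mu|\le l,\qquad r(0)\le l,\qquad F(dx)\ge l^{-1}dx\ \text{ on }(-1/l,1/l)^d$$
define a compact set. On this set the covariance matrix of $(X_k)_{k\in A_n}$ is invertible, because a non-zero trigonometric polynomial cannot vanish on an open set. The matrix is also continuous in $F$. By Scheffé's lemma, $E\varphi_n$ is therefore continuous on this set. Hence the subset $\mathcal K_l$ on which
$$E\varphi_n\ge\alpha+1/l\quad\text{for all }n\ge l$$
is compact. Every field of $\mathcal G$ with $\liminf E\varphi_n>\alpha$ lies in $\mathcal K_l$ for all large $l$.

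We claim that every field of $\mathcal K_l$ has long memory. First note that a Gaussian field satisfying **SM1** satisfies **H0**. Indeed, $c_4=0$ and the covariances of the normalized partial sums converge to those of $B$. Tightness follows from the moment criterion of Bickel and Wichura [2], since $ES(R)^4\le3(\sum|r(j)|)^2|R|^2$ for all rectangles $R$.

Now suppose that $r-c$ is summable for some field of $\mathcal K_l$. Then $F=c\delta_0+f(x)dx$, with $c\ge0$, $f\ge0$ continuous and $f(0)\ge1/l$. The field has the law of $\mu+\sqrt c\,\xi+X'$, where $X'$ is centered Gaussian with spectral density $f$ and $\xi$ is an independent standard normal variable. Given $\xi$, this is a Gaussian field satisfying **H0**. The reverse Fatou lemma yields $\limsup E\varphi_n\le\alpha$, a contradiction. The claim follows.

By (2.2), the open sets $\{\Lambda(l,h)>l\}$, which increase with $h$, cover $\mathcal K_l$. So there is $h_l>l$ such that $\Lambda(l,h_l)>l$ on $\mathcal K_l$. Choose $n_1<n_2<\cdots$ such that $m_n\ge h_l$ for $n\ge n_l$, and put $p_n^\circ=l$ for $n_l\le n<n_{l+1}$. For such $n$ and for $p_n\le p_n^\circ$,
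$$\Lambda(p_n,m_n)\ge\Lambda(l,h_l)>l\quad\text{on }\mathcal K_l .$$
Thus $\Lambda(p_n,m_n)\to\infty$ for each field that lies in $\mathcal K_l$ for all large $l$. $\square$

*Proof of Lemma 1.* (a) The argument is by truncation of squared block sums. Under mixing conditions, block estimators were studied without cumulants by Peligrad and Shao (1995, [16]). Here **SM2** replaces mixing.

Let $I_u=(u+A_q)\cap A_n$ for $u\in\mathbb Z^d$. Two sites $k,k'\in A_n$ lie together in $I_u$ for exactly $q^d\omega_{q,k-k'}$ values of $u$. Therefore
$$\hat s^2_{n,q}=(nq)^{-d}\sum_u\big(S(I_u)-|I_u|(\overline X_n-\mu)\big)^2 .$$
Put $\tilde s^2=(nq)^{-d}\sum_uS(I_u)^2$. Since $|I_u|\le q^d$ and $\sum_u|I_u|=(nq)^d$, Minkowski's inequality gives
$$|\hat s_{n,q}-\tilde s|\le q^{d/2}|\overline X_n-\mu|=O_P\big((q/n)^{d/2}\big).$$
Outside $\mathcal U=\{0,\dots,n-q\}^d$ there are $O(n^{d-1}q)$ indices $u$ with $I_u\ne\emptyset$, and $ES(I_u)^2\le q^d\sum|r(j)|$. These indices contribute $O(q/n)$ to $E\tilde s^2$. It remains to show that
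$$n^{-d}\sum_{u\in\mathcal U}Z_u\xrightarrow{P}\sigma^2,\qquad Z_u=q^{-d}S(u+A_q)^2 .$$

Fix $\lambda>0$ and an integer $N\ge1$. With $\xi$ standard normal, let
$$e_\lambda=E(\sigma^2\xi^2\wedge\lambda),\qquad W_u=N^{-d}\sum_{l\in\{0,\dots,N-1\}^d}(Z_{u+ql}\wedge\lambda).$$
Shifting $\mathcal U$ by $ql$ changes $O(Nqn^{d-1})$ indices, so
$$n^{-d}\sum_{u\in\mathcal U}(Z_u\wedge\lambda-W_u)=O(\lambda Nq/n).$$
Apply **SM2** with sample size $Nq$ at the points of $\{1/N,\dots,1\}^d$. It shows that the $N^d$ variables $Z_{ql}$ converge jointly in law to independent copies of $\sigma^2\xi^2$. Hence $\limsup E|W_0-e_\lambda|\le\lambda N^{-d/2}$.

By **SM1**, $EZ_0\to\sigma^2$, and so $E(Z_0-Z_0\wedge\lambda)\to\sigma^2-e_\lambda$. Stationarity now gives
$$\limsup E\Big|n^{-d}\sum_{u\in\mathcal U}Z_u-\sigma^2\Big|\le\lambda N^{-d/2}+2(\sigma^2-e_\lambda).$$
Let $N\to\infty$, and then $\lambda\to\infty$.

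(b) We may take $\mu=0$. Then
$$\operatorname{cov}(X_0X_i,X_hX_{h+i})=c_4(i,h,h+i)+r(h)^2+r(h+i)r(h-i).$$
The sum over $h$ of the absolute values is bounded uniformly in $i$. So the average of $X_kX_{k+i}$ over $k\in R$ has variance at most $C/|R|$, for every finite set $R$ and every $i$. Together with $\overline X_n\xrightarrow{P}0$, this gives $\hat r(0)\xrightarrow{P}r(0)$.

For large $n$, $|R_j|\ge n^d/2$ for all $j\in B_{m_n}$. Expanding the square in $\hat v(j)$, we get $\operatorname{Var}\hat v(j)\le Cn^{-d}$ for these $j$. The choice $c=r(0)$ yields
$$E\hat\Lambda_n\le\sum_{j\notin B_{p_n}}|r(j)|+C|B_{m_n}|n^{-d/2}\longrightarrow0 .$$

(c) The variogram may converge arbitrarily slowly under **LM3**, so we rely on anti-concentration. We use two published results.

* Carbery and Wright ([3], Theorem 8): if $Q\neq0$ is a polynomial of degree at most $k$ in independent standard normal variables, then for $x>0$ and an absolute constant $C$,
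$$P(|Q|\le x)\le Ck\,(x/\|Q\|_2)^{1/k}.\tag{3.3}$$
* Mossel et al. ([12], Theorem 2.1, in degree two): let $Q=\sum c_{\{k,l\}}\varepsilon_k\varepsilon_l$ be a sum over pairs of distinct indices, with the $\varepsilon_k$ as in **LM3**(b). Suppose that $\operatorname{Var}Q=1$ and $\sup_k\sum_lc_{\{k,l\}}^2\le\tau$. Then replacing the $\varepsilon_k$ by independent standard normal variables changes the distribution function of $Q$ by at most $C\tau^{1/16}$, where $C$ depends only on $E|\varepsilon_0|^3$.

Both are stated for finitely many variables and extend to $L^2$ limits.

Write $\Lambda_n=\Lambda(p_n,m_n)$, and let $c$ be a median of the $r(j)$, $j\in B_{m_n}\setminus B_{p_n}$. Put $s_j=\operatorname{sign}(r(j)-c)$ when $r(j)\ne c$. Since $c$ is a median, the remaining $s_j$ can be chosen in $[-1,1]$ so that $\sum s_j=0$. The quadratic form $Q_n=-\sum_js_j\hat v(j)$ then satisfies
$$|Q_n|\le\hat\Lambda_n,\qquad EQ_n=\Lambda_n .$$
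If $X$ is of type (a), then $Q_n$ lies in the sum of the chaoses of order at most $2\kappa$, and $\|Q_n\|_2\ge\Lambda_n\to\infty$. So $|Q_n|\xrightarrow{P}\infty$ by (3.3).

Now let $X$ be of type (b), and again take $\mu=0$. Let $T$ be the symmetric matrix of $Q_n$ on $\mathbb R^{A_n}$. Since $\sum_{k\in R_j}(x_{k+j}-x_k)^2\le4\|x\|^2$, its operator norm satisfies $\|T\|\le4|B_{m_n}|n^{-d}$ for large $n$. Let $\mathbf A=(a_{i-k})_{i\in A_n,\,k\in\mathbb Z^d}$, with columns $\mathbf A_k$. Then
$$\|\mathbf A_k\|^2\le r(0),\qquad\|\mathbf A\|^2\le\sum_k\|\mathbf A_k\|^2=n^dr(0).$$
We have $Q_n=\sum_{k,l}b_{kl}\varepsilon_k\varepsilon_l$, where $(b_{kl})=\mathbf A^{\!\top}T\mathbf A$. With $\delta_n=4r(0)|B_{m_n}|n^{-d/2}$, which tends to $0$,
$$\sup_k\sum_lb_{kl}^2\le\|\mathbf A\|^2\|T\|^2r(0)\le\delta_n^2,\qquad\sum_kb_{kk}^2\le\|T\|^2\sum_k\|\mathbf A_k\|^4\le\delta_n^2 .$$
By the second bound, $\sum_kb_{kk}(\varepsilon_k^2-1)\to0$ in $L^2$. Therefore
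$$Q_n=\Lambda_n+Q_n'+o_P(1),\qquad Q'_n=\sum_{k\ne l}b_{kl}\varepsilon_k\varepsilon_l .$$

Fix $x>0$ and let $n$ be so large that $\Lambda_n>x$. If $\operatorname{Var}Q_n'\le1$, Chebyshev's inequality gives $P(|\Lambda_n+Q_n'|\le x)\le(\Lambda_n-x)^{-2}$. Otherwise, apply [12] to $Q'_n/\|Q'_n\|_2$ with $\tau=4\delta_n^2$, and then (3.3) to the Gaussian version of $\Lambda_n+Q_n'$. This gives
$$P(|\Lambda_n+Q'_n|\le x)\le C\delta_n^{1/8}+C(x/\Lambda_n)^{1/2}.$$
Both bounds tend to $0$, so $|Q_n|\xrightarrow{P}\infty$. $\square$

## 4. Calibration and power

### 4.1. Asymptotic law under H0

The law of $U_1$ is due to Watson (1961, [17]). For $d=2$, Deheuvels et al. (2006, [4]) computed the Laplace transform of $\int(B^\circ)^2$. Peccati and Yor (2005, [15]) treated the path variance of the sheet tied down on the whole boundary. The variable $U_d$ involves both a pinning at one corner and a centering. A reflection of the cube, a device also used by Nazarov and Nikitin (2020, [13]), reduces these two constraints to one.

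Let $\mathcal N=4\mathbb Z+1$. For $k\in\mathcal N$, let $\tau_d(k)$ be the number of ordered factorizations of $|k|$ into $d$ positive integers. It is also the number of ordered factorizations of $k$ into $d$ elements of $\mathcal N$. Define
$$G(z)=\sum_{k\in\mathcal N}\frac{\tau_d(k)}{k(k-z)} .$$

**Theorem 2.** *The set $\mathcal Z$ of real zeros of $G$ consists of one point in each interval $(k,k+4)$, $k\in\mathcal N\setminus\{-3\}$. We have*
$$U_d\overset{\mathcal L}=\Big(\frac2\pi\Big)^{2d}\Big(\sum_{z\in\mathcal Z}\frac{\xi_z^2}{z^2}+\sum_{k\in\mathcal N}\frac{\eta_k}{k^2}\Big),\tag{4.1}$$
*where all the variables are independent, $\xi_z$ is standard normal, and $\eta_k$ is chi-square with $\tau_d(k)-1$ degrees of freedom. For real $x$,*
$$E\exp\Big(-\frac{x^2}2\Big(\frac\pi2\Big)^{2d}U_d\Big)=\frac{(\pi^2/8)^d}{|G(ix)|}\prod_{k\in\mathcal N}\Big(1+\frac{x^2}{k^2}\Big)^{-\tau_d(k)/2}.\tag{4.2}$$

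*Proof.* The function $zG(z)=\sum_k\tau_d(k)\big((k-z)^{-1}-k^{-1}\big)$ increases strictly from $-\infty$ to $+\infty$ between consecutive poles. Its zero in $(-3,1)$ is $0$, and $G(0)>0$. This proves the first assertion.

On $L^2([0,1]^d)$, let $\Pi$ be the orthogonal projection onto the functions with integral zero. Let $Jf(t)=\int_{[0,t]}f$ and $\mathcal Rf(t)=f(1-t_1,\dots,1-t_d)$. The covariance operator of $B^\circ$ is $J\Pi J^*$, and $U_d=\|\Pi B^\circ\|^2$.

The operator $H=J\mathcal R$ has the symmetric kernel $\prod_i\mathbf 1\{s_i+t_i\ge1\}$. As $\mathcal R$ is a unitary involution commuting with $\Pi$, the covariance operator of $\Pi B^\circ$ is
$$\Pi J\Pi J^*\Pi=\Gamma^2,\qquad\Gamma=\Pi H\Pi .$$
So $U_d$ is a sum of independent $\chi^2_1$ variables weighted by the squared eigenvalues of $\Gamma$.

For $d=1$, the functions $e_k(t)=\sqrt2\sin(k\pi t/2)$, $k\in\mathcal N$, form an orthonormal basis. They satisfy $He_k=2e_k/(k\pi)$ and $\langle1,e_k\rangle^2=8/(k\pi)^2$. Taking tensor products, we find that in dimension $d$ the eigenvalues of $H$ are $\lambda_k=(2/\pi)^d/k$, $k\in\mathcal N$, with multiplicity $\tau_d(k)$. The projection of the constant function $1$ on the corresponding eigenspace has squared norm $w_k=(8/\pi^2)^d\tau_d(k)/k^2>0$.

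For $\lambda\ne0$, the equation $\Gamma f=\lambda f$ means that $f\perp1$ and that $(H-\lambda)f$ is a constant $c$. There are two cases.

* If $\lambda=\lambda_k$, projecting on the eigenspace gives $c=0$. The multiplicity of $\lambda$ for $\Gamma$ is thus $\tau_d(k)-1$.
* Otherwise $f=c(H-\lambda)^{-1}1$. So $\lambda$ is an eigenvalue, necessarily simple, exactly when $\sum_kw_k/(\lambda_k-\lambda)=0$. With $\lambda=(2/\pi)^d/z$, this reads $G(z)=0$.

This proves (4.1).

Let $E_N$ be the sum of the eigenspaces of $H$ with $|k|\le N$. Let $u_N$ be the normalized projection of $1$ on $E_N$, and let $\Gamma_N$ be the compression of $H$ to $E_N\cap u_N^\perp$. For real $s$, Cramer's rule gives
$$\det(I-is\Gamma_N)=\langle(I-isH)^{-1}u_N,u_N\rangle\prod_{|k|\le N}(1-is\lambda_k)^{\tau_d(k)} .$$
The projections on $E_N\cap u_N^\perp$ converge strongly to $\Pi$, so $\Gamma_N\to\Gamma$ in Hilbert–Schmidt norm. Taking squared moduli and letting $N\to\infty$, we obtain
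$$\det(I+s^2\Gamma^2)=\Big|\sum_k\frac{w_k}{1-is\lambda_k}\Big|^2\prod_k(1+s^2\lambda_k^2)^{\tau_d(k)} .$$
Since $Ee^{-s^2U_d/2}=\det(I+s^2\Gamma^2)^{-1/2}$, the choice $s=(\pi/2)^dx$ gives (4.2). $\square$

For $d=1$ one finds $\mathcal Z=4\mathbb Z\setminus\{0\}$, and (4.1) is Watson's law. In general $\operatorname{Var}U_d=2\operatorname{tr}\Gamma^4$. We have $\operatorname{tr}H^4=6^{-d}$, and $\langle1,H^l1\rangle$ equals $2^{-d},3^{-d},(5/24)^d,(2/15)^d$ for $l=1,2,3,4$. Expanding the trace gives
$$\operatorname{Var}U_d=2\Big[6^{-d}-4\big(\tfrac2{15}\big)^d+4\big(\tfrac5{48}\big)^d+2\cdot9^{-d}-4\cdot12^{-d}+16^{-d}\Big].$$
For $d=2$ this is $461/259200\approx0.00178$, in agreement with the value $0.0018$ simulated in [10].

### 4.2. Choice of $p$

The more slowly $p_n$ grows, the larger the set of alternatives. The next result shows that a slow enough choice also dispenses with the types (a) and (b).

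**Proposition 1.** *Let $(\mathsf T^k)_{k\in\mathbb Z^d}$ be an ergodic measure-preserving action on a probability space. Let $\mathcal K\subset L^2$ be a countable union of compact sets, such that $X_k=\zeta\circ\mathsf T^k$ has non-summable covariances for each $\zeta\in\mathcal K$. Given $(m_n)$, there is $p_n^\circ\to\infty$ such that $M_n^*\xrightarrow{P}\infty$ for all these fields whenever $p_n\le p_n^\circ$ for large $n$.*

This covers every single ergodic long memory field. It also covers every family of long memory functionals of an i.i.d. field that depends $L^2$-continuously on a parameter in an open subset of a Euclidean space.

*Proof.* Write $\mathcal K$ as an increasing union of compact sets $\mathcal K_l$. As in the proof of Theorem 1(iii), there is $h_l>l$ with $\Lambda(l,h_l)>l$ on $\mathcal K_l$.

By the mean ergodic theorem, $\hat v(j)\to r(0)-r(j)$ in $L^1$ for each $j$. The maps $\zeta\mapsto\hat v(j)$, from $L^2$ to $L^1$, are Lipschitz on bounded sets uniformly in $n$. So the convergence is uniform on $\mathcal K_l$. Choose $n_1<n_2<\cdots$ such that, for $n\ge n_l$, we have $m_n\ge h_l$ and
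$$\sum_{j\in B_{h_l}}E|\hat v(j)-r(0)+r(j)|\le1\quad\text{on }\mathcal K_l .$$
Put $p^\circ_n=l$ for $n_l\le n<n_{l+1}$. For such $n$ and for $p_n\le p_n^\circ$, Markov's inequality gives $P(\hat\Lambda_n\le l/2)\le2/l$ on $\mathcal K_l$. Since $\hat r(0)=O_P(1)$, the result follows. $\square$

Some dependence of the tuning on the alternatives is unavoidable, whatever the test.

**Corollary 1.** *For every test of level $\alpha$ on* **H0**, *there is a Gaussian long memory field such that $\liminf E\varphi_n\le\alpha$.*

*Proof.* Take $p_n\le p_n^\circ$ as in Theorem 1(iii). Let $h_1=1$ and $n_0=0$. Given $h_l$, choose $n_l>n_{l-1}$ with $p_{n_l}\ge h_l$, and then $h_{l+1}\ge2h_l$ with $h_{l+1}^d\ge2|B_{m_{n_l}}|$.

Set $r(j)=\sum_lh_l^{-d}\omega_{h_l,j}$. This is the covariance of a field of $\mathcal G$, whose spectral density is a positive combination of Fejér kernels, the first of which is constant. Each term sums to $1$ over $j$, so the field has long memory. However, $0\le r(j)\le2h_{l+1}^{-d}$ outside $B_{p_{n_l}}$, so $\Lambda(p_{n_l},m_{n_l})\le1$. Thus **LM3** fails, and Theorem 1(iii) gives the result. $\square$

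### 4.3. Power under different alternatives

#### 4.3.1. Poles at arbitrary frequencies

**Proposition 2.** *Suppose that $F(dx)\ge\psi(1/\|x-x_0\|)\,dx$ near some point $x_0$ of the torus, where $\psi\ge0$ is non-decreasing. Then, for large $m$ and all $p<m$,*
$$\Lambda(p,m)\ge\Big(\frac8\pi\Big)^d\psi\Big(\frac m{4\pi\sqrt d}\Big)-2r(0)(2p+1)^d .$$

*Proof.* Consider the Fejér kernel $K_m(x)=\sum_j\omega_{m,j}e^{ij\cdot x}\ge0$. It is at least $(4m/\pi^2)^d$ on $[-\pi/m,\pi/m]^d$. It vanishes at the points of $(2\pi/m)\mathbb Z^d$ that are non-zero on the torus. Choose such a point $z$ with $\|z-x_0\|_\infty\le3\pi/m$. For every $c$,
$$\sum_{j\in B_m}|r(j)-c|\ge\Big|\sum_j\omega_{m,j}e^{-ij\cdot z}(r(j)-c)\Big|=\int K_m(x-z)F(dx).$$
Restricting the integral to $z+[-\pi/m,\pi/m]^d$ gives the first term of the bound. For $|c|\le r(0)$, the lags in $B_p$ contribute at most $2r(0)|B_p|$ to the left side. $\square$

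Take, for large $n$,
$$m_n=\lfloor n^{1/3}\rfloor,\qquad p_n=\lceil\log\log n\rceil.\tag{4.3}$$
With this single choice, the test is consistent against every field of type (a) or (b) whose spectral density is at least $c\|x-x_0\|^{-\beta}$, or merely at least $c\,|\log\|x-x_0\||^{\beta}$, near some $x_0$. Here $c>0$, $\beta>0$ and $x_0$ are arbitrary and unknown. This includes the product, isotropic and one-direction singularities simulated in [10], placed at any frequency.

#### 4.3.2. The role of the cumulant assumption

Fix $0<\beta<d$ and let $g(x)=\|x\|^{-\beta}\mathbf 1\{\|x\|\le1/4\}$. For $\theta\in[1,2]^d$, let $X^\theta$ be the centered Gaussian field with spectral density
$$(2\pi)^{-d}+g(x-\theta)+g(x+\theta).$$
With (4.3), our test is consistent against every $X^\theta$. Let $w$ be a $C^\infty$ probability density on $\mathbb R^d$ supported in $[1,2]^d$.

**Proposition 3.** *If a test has level $\alpha$ on all fields satisfying* **SM1** *and* **SM2**, *then*
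$$\limsup_{n\to\infty}\int E\varphi_n(X^\theta)\,w(\theta)\,d\theta\le\alpha .$$

*Proof.* Draw $\Theta$ with density $w$ and then draw the field $X^\Theta$. This mixture is strictly stationary, and it suffices to show that it satisfies **SM1** and **SM2**. Its spectral density is $(2\pi)^{-d}+(g*w)(x)+(g*w)(-x)$. This is smooth on the torus and equals $(2\pi)^{-d}$ at the origin. So **SM1** holds with $\sigma^2=1$.

For fixed $\theta$, the field $X^\theta$ is the sum of a Gaussian white noise and an independent Gaussian field with spectrum in $\{x:3/4\le|x_i|\le9/4\text{ for all }i\}$. The latter can be written $\prod_i(1-L_i)\tilde X$, where $L_i$ is the lag operator in the $i$-th coordinate and $\tilde X$ is stationary Gaussian. Its sums over the sets $A_n(t)$ are bounded in absolute value by
$$2^d\max_{k\in\{0,\dots,n\}^d}|\tilde X_k|=O_P(\sqrt{\log n}).$$
Hence $n^{-d/2}S(A_n(\cdot))$ converges in law to $B$ for each $\theta$, and therefore also for the mixture. $\square$

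By Theorem 1(i), Proposition 3 applies to the original V/S test. On this family its average power is thus asymptotically at most its level, whereas the power of the test based on $M_n^*$ tends to $1$. The proposition also shows that no test can be consistent against all the $X^\theta$ and keep its level once **SM3** is deleted from **H0**.
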